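# Near-Tight Bounds for Privately Aggregating Stable Dual Updates in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated dual methods, each of $m$ devices uploads a weighted sum of its $n$ feature vectors in $\mathbb R^d$, with weights computed from the same private data. Hu et al. protect this upload by perturbing first the weights and then the sum. This paper determines how far that step can be improved. Let the features lie in the unit ball, and let the weight vector lie in $[-1,1]^n$ and have $L_2$-sensitivity $s\le2\sqrt n$. For $1/n\le\epsilon\le1$, $0<\delta\le(2nd)^{-6}$ and the worst such weight rule, the least mean squared error with which an untrusted server can learn the average upload under $(\epsilon,\delta)$-differential privacy is**

$$\min\left\{n^2,\ \frac{d+ns^2}{m\epsilon^2}+\min\left\{\frac{ds^2}{m\epsilon^3},\ \frac{ns}{\sqrt m\,\epsilon^{3/2}}\right\}\right\},$$

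**up to a factor $O(\log^2(1/\delta))$. The lower bound covers all interactive protocols. Within the same factor, a recalibrated two-noise upload is optimal among unbiased mechanisms, and an added interactive stage attains the whole rate.**

## I. Introduction

Federated learning lets devices train models together while their records stay local. In dual methods such as CoCoA⁺ [3] and MOCHA [2], a device with feature matrix $\mathbf X$ runs a local solver, obtains one dual increment per record, and uploads $\mathbf X\mathbf a$, where $\mathbf a$ is the vector of increments. These methods accept any sufficiently good local solver, which suits heterogeneous hardware.

That freedom makes differential privacy (DP) expensive, because replacing one record can change every weight. Even if $\mathbf a$ moves by only $s$ in Euclidean norm, $\mathbf X\mathbf a$ can move by $s\sqrt n$. The ordinary Gaussian mechanism therefore has squared error of order $dns^2/\epsilon^2$. Hu, Guo, Li, Pei and Gong [1] take a different route. Lines 6–7 of their Algorithm 1 release, up to scaling,

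$$\mathbf X(\mathbf a+\mathbf b)+\mathbf p, \tag{1}$$

with Gaussian vectors $\mathbf b\in\mathbb R^n$ and $\mathbf p\in\mathbb R^d$. They analyze (1) as two mechanisms in sequence. The second must hide features multiplied by noisy weights, so the variance of $\mathbf p$ grows as $s^2/\epsilon^4$.

One might expect a better mechanism to restore the usual order $1/\epsilon^2$. We show that this is possible with a trusted server and impossible without one. Under the assumptions in the abstract, our contributions are the following.

- We prove a lower bound for every interactive protocol. It contains a term of order $ds^2/(m\epsilon^3)$ for large $m$, and an intermediate regime in which the squared error decays only as $m^{-1/2}$.
- We analyze (1) as a single mechanism. This reduces $\epsilon^{-4}$ to $\epsilon^{-3}$ and makes (1) optimal among unbiased mechanisms, up to $O(\log^2(1/\delta))$.
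- We add an interactive denoising stage and match the lower bound in all regimes, within the same factor.
- We show that averaging one upload per device, with all devices independently running the same mechanism, can be polynomially worse than the optimum.

These results concern one aggregation step for the worst solver of a given sensitivity. They are not lower bounds on learning by other methods.

Sections II and III give the background and the problem. Section IV states the main theorem and the scheme, whose accuracy and privacy are analyzed in Sections V and VI. Section VII proves the lower bounds, and Section VIII draws consequences. Sections IX and X discuss earlier work and conclude.

## II. Preliminaries

Two datasets are neighbors if they differ in one record. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$, and

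$$\ell:=\log(1/\delta),\qquad h:=\lfloor1/\epsilon\rfloor\ge\frac1{2\epsilon},\qquad \delta':=3\delta/\epsilon.$$

The letters $c,C$ denote positive universal constants that may change from line to line.

The moments accountant $\mu(\gamma)$ is the supremum of $\log\mathbb E_P[(dP/dP')^\gamma]$ over neighbors and auxiliary inputs.

**Theorem 1** (Moments accountant [4]). *The accountant of an adaptive composition is at most the sum of the individual accountants. If $\mu(\gamma)-\gamma\epsilon\le-\ell$ for some positive integer $\gamma$, the mechanism is $(\epsilon,\delta)$-DP.*

We use the Rényi divergence formula for Gaussians [6]. Let $P=\mathcal N(\mathbf f,\Sigma)$, $P'=\mathcal N(\mathbf f',\Sigma')$ and $\alpha=\gamma+1$. Let $\lambda_i$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. If $\Sigma_\alpha:=\Sigma+\alpha(\Sigma'-\Sigma)\succ0$, then

$$\log\mathbb E_P\Big(\frac{dP}{dP'}\Big)^{\gamma}=\frac{\gamma\alpha}2\|\Sigma_\alpha^{-1/2}(\mathbf f-\mathbf f')\|^2+\frac12\sum_i\log\frac{(1+\lambda_i)^\alpha}{1+\alpha\lambda_i}. \tag{2}$$

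**Lemma 1.** *Let $Y,Y'$ be the outputs of an $(\epsilon,\delta)$-DP mechanism on datasets that differ in at most $k\le h$ records, and let $|F|\le M$. Then*

$$\mathbb EF(Y)\le\mathbb EF(Y')+2k\epsilon\,\mathbb E|F(Y')|+2M\delta'. \tag{3}$$

*If also $F\ge0$, then*

$$\mathbb EF(Y)\le3\,\mathbb EF(Y')+M\delta'. \tag{4}$$

*Proof:* By group privacy [5], the two laws satisfy the DP inequality in both directions with parameters $(k\epsilon,\delta')$. Integrating over the level sets of the positive and negative parts of $F$ gives

$$\mathbb EF^+(Y)\le e^{k\epsilon}\mathbb EF^+(Y')+M\delta',\qquad \mathbb EF^-(Y)\ge e^{-k\epsilon}\mathbb EF^-(Y')-M\delta'.$$

Both claims follow because $k\epsilon\le1$. ∎

## III. Problem Setting

Device $t\in[m]$ holds a dataset $\mathcal A_t$ of $n$ records $(\mathbf x_t^i,y_t^i)$, with $\mathbf x_t^i\in\mathbb R^d$, $\|\mathbf x_t^i\|\le1$ and $y_t^i\in\mathbb R$. Its features are the columns of $\mathbf X_t\in\mathbb R^{d\times n}$.

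**Definition 1** (Stable rule). *A map $\mathbf a$ from datasets to $[-1,1]^n$ is an $s$-stable rule if $\|\mathbf a(\mathcal A)-\mathbf a(\mathcal A')\|\le s$ for all neighbors $\mathcal A,\mathcal A'$.*

Each device has a publicly known $s$-stable rule $\mathbf a_t$. The server wants the average update

$$\mathbf u:=\frac1m\sum_{t=1}^m\mathbf X_t\,\mathbf a_t(\mathcal A_t).$$

In [1], $\mathbf a_t$ is the dual increment $\Delta\boldsymbol\alpha_t$ and $s$ is its sensitivity $s_1$. We treat $s$ as a parameter and do not use the estimate of it given there. Every rule is $2\sqrt n$-stable, so we assume $0<s\le2\sqrt n$.

Stable rules also arise outside dual methods. Suppose that a locally trained predictor changes its predictions by at most $1/\sqrt n$ when a record is replaced, as in uniform stability [7]. Its residuals, clipped to $[-1,1]$, then form a $\sqrt5$-stable rule.

## IV. Privacy-Preserving Aggregation Framework

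### A. Threat Model and Design Goals

As in [1], the server is honest but curious and sees every message. A protocol may use any finite number of messages. Each message of a device is a function of its dataset, its private coins and the transcript so far. The transcript $\Pi$ includes the server's coins and determines the estimate $\hat{\mathbf u}$.

A protocol is *private* if $\Pi$ is $(\epsilon,\delta)$-DP with respect to replacing one record on one device. This class allows local state, subsampling, and devices that drop out of rounds. The minimax error is

$$\mathcal R:=\sup_{s\text{-stable rules}}\ \inf_{\text{private protocols}}\ \sup_{\text{datasets}}\ \mathbb E\|\hat{\mathbf u}-\mathbf u\|^2.$$

Define

$$T_1:=\frac d{m\epsilon^2},\qquad T_2:=\frac{ns^2}{m\epsilon^2},\qquad T_3:=\min\Big\{\frac{ds^2}{m\epsilon^3},\ \frac{ns}{\sqrt m\,\epsilon^{3/2}}\Big\},$$

and $\Psi:=\min\{n^2,\,T_1+T_2+T_3\}$.

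**Theorem 2** (Minimax error). *We have $\mathcal R\le C\ell^2\Psi$. If*

$$\epsilon\ge1/n\quad\text{and}\quad\delta\le(2nd)^{-6}, \tag{5}$$

*then also $\mathcal R\ge c\Psi$.*

### B. Proposed Scheme

The first stage is the release (1), with noise levels

$$\tau:=\frac{12\sqrt\ell}\epsilon,\qquad\sigma_1:=s\tau,\qquad\sigma_2^2:=\tau^2\Big(1+\frac{12\ell s^2}\epsilon\Big).$$

The second stage uses the fact that $m\mathbf u$ is a combination of the features with coefficients in $[-1,1]$. The devices jointly fit such a combination to the first-stage output. Each fitted coefficient depends only on its own feature and on public messages, so the fit can be released with little noise.

Put $N:=mn$, $\nu:=\sqrt m\,\sigma_2$, $K:=\lceil6N/\nu\rceil$ and $\eta:=1/(K\nu)$. The server waits for every device in each round.

**Algorithm 1** Two-Noise Release with Denoising

1. Each device $t$ draws $\mathbf b_t\sim\mathcal N(0,\sigma_1^2\mathbf I_n)$ and $\mathbf p_t\sim\mathcal N(0,\sigma_2^2\mathbf I_d)$, uploads $\mathbf v_t=\mathbf X_t(\mathbf a_t+\mathbf b_t)+\mathbf p_t$, and sets $\boldsymbol\beta_t^1=\mathbf 0$.
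2. The server computes $\mathbf v=\sum_t\mathbf v_t$ and $\hat{\mathbf u}_1=\mathbf v/m$.
3. For $k=1,\dots,K$:
   - each device uploads $\mathbf o_t^k=\mathbf X_t\boldsymbol\beta_t^k+\mathbf z_t^k$, with fresh $\mathbf z_t^k\sim\mathcal N(0,K\tau^2\mathbf I_d)$;
   - the server broadcasts $\mathbf r^k=\sum_t\mathbf o_t^k-\mathbf v$;
   - each device sets $\boldsymbol\beta_t^{k+1}$ to $\boldsymbol\beta_t^k-\eta\mathbf X_t^T\mathbf r^k$, clipped entrywise to $[-1,1]$.
4. The server computes $\hat{\mathbf u}_2=\frac1{mK}\sum_{k,t}\mathbf o_t^k$.

## V. Accuracy Analysis

Let $\mathbf X=[\mathbf X_1,\dots,\mathbf X_m]\in\mathbb R^{d\times N}$, and let $\mathbf a,\mathbf b,\boldsymbol\beta^k\in\mathbb R^N$ be the stacked local vectors. Write $\mathbf p=\sum_t\mathbf p_t$, $\mathbf z^k=\sum_t\mathbf z_t^k$ and $\boldsymbol\Delta^k=\mathbf X(\boldsymbol\beta^k-\mathbf a)$. The fitting error does not depend on $d$.

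**Lemma 2.** *The quantity $E:=\frac1K\sum_k\mathbb E\|\boldsymbol\Delta^k\|^2$ is at most $3N\sigma_1^2+18N\nu$.*

*Proof:* See Appendix A. ∎

**Theorem 3** (Error of Algorithm 1). *For all datasets,*

$$\mathbb E\|\hat{\mathbf u}_1-\mathbf u\|^2\le\frac{n\sigma_1^2+d\sigma_2^2}m,\qquad \mathbb E\|\hat{\mathbf u}_2-\mathbf u\|^2\le\frac{6n\sigma_1^2+2d\tau^2}m+\frac{36n\sigma_2}{\sqrt m}.$$

*One of $\mathbf 0,\hat{\mathbf u}_1,\hat{\mathbf u}_2$, chosen from the parameters alone, has error at most $C\ell^2\Psi$.*

*Proof:* The estimate $\hat{\mathbf u}_1$ is unbiased and $\|\mathbf X_t\|_F^2\le n$, which gives the first bound. Next,

$$m(\hat{\mathbf u}_2-\mathbf u)=\frac1K\sum_k\boldsymbol\Delta^k+\frac1K\sum_k\mathbf z^k$$

has second moment at most $2E+2dm\tau^2$. Lemma 2 gives the second bound.

The first bound is at most $C\ell^2(T_1+T_2+ds^2/(m\epsilon^3))$. If $s^2\le\epsilon$, this is at most $C\ell^2(T_1+T_2)$. If $s^2>\epsilon$, then $\sigma_2\le C\ell s/\epsilon^{3/2}$, so the second bound is at most $C\ell(T_1+T_2+ns/(\sqrt m\epsilon^{3/2}))$. Finally, the estimate $\mathbf 0$ has error at most $n^2$. ∎

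## VI. Privacy Analysis

The server never sees $\mathbf a_t+\mathbf b_t$. We therefore treat $\mathbf v_t$ as a single Gaussian vector whose mean and covariance both depend on the data.

**Lemma 3** (Privacy loss of the two-noise release). *Let $\rho:=\sigma_1^2/\sigma_2^2$. For an $s$-stable rule and $(\gamma+1)\rho\le1/2$, the upload $\mathbf v_t$ satisfies*

$$\mu(\gamma)\le\gamma(\gamma+1)\Big[\Big(\frac s{\sigma_1}+\frac2{\sigma_2}\Big)^2+2\rho^2\Big].$$

*Proof:* See Appendix B. ∎

Composing the two perturbations would charge at least order $\rho$ where Lemma 3 charges $\rho^2$. This accounts for the gain from $\epsilon^{-4}$ to $\epsilon^{-3}$.

**Theorem 4** (End-to-end privacy). *For $s$-stable rules, Algorithm 1 is private.*

*Proof:* Take $\gamma=\lceil2\ell/\epsilon\rceil$, so that $\gamma+1\le4\ell/\epsilon$. Our parameters satisfy $\rho\le\epsilon/(12\ell)\le1/\tau$ and $\sigma_2\ge\tau$. Lemma 3 therefore applies and charges at most $11\gamma(\gamma+1)/\tau^2$ for the first stage.

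Given the transcript, the $i$-th entry of $\boldsymbol\beta_t^k$ lies in $[-1,1]$ and depends on the data only through $\mathbf x_t^i$. Hence $\mathbf X_t\boldsymbol\beta_t^k$ has sensitivity at most $2$. By (2), the $K$ later uploads together cost at most $2\gamma(\gamma+1)/\tau^2$. The conditional laws of the other devices' messages do not depend on $\mathcal A_t$. Thus

$$\mu(\gamma)\le13\gamma(\gamma+1)/\tau^2\le\gamma\epsilon/2.$$

It follows that $\mu(\gamma)-\gamma\epsilon\le-\ell$, and Theorem 1 applies. ∎

Theorems 3 and 4 prove the upper bound in Theorem 2.

## VII. Lower Bound Analysis

We assume (5) throughout this section. In particular, $h\le n$ and $\delta'\le3n\delta\le1/8$. In each construction, all devices use the same rule.

### A. Reduction to One Device

**Lemma 4.** *Suppose that an $s$-stable rule produces updates $\mathbf f$ and $\mathbf f'$ on two datasets that differ in at most $h$ records. Then $\mathcal R\ge\|\mathbf f-\mathbf f'\|^2/(16m)$.*

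*Proof:* See Appendix C. ∎

For $D\le d$, identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$. Let $P_\theta$, $\theta\in[-\frac12,\frac12]^D$, be laws on a fixed finite set of local datasets, with probabilities that are positive and polynomial in $\theta$. Let $\mathbf S=\nabla_\theta\log P_\theta(\mathcal A)$ be the score. We say that the family has *private information at most $I$* if

$$\mathbb E_\theta\big\|\mathbb E_\theta[\mathbf S\mid Y]\big\|^2\le I$$

for every $\theta$ and every $(\epsilon,\delta)$-DP output $Y$ computed from $\mathcal A\sim P_\theta$.

**Lemma 5.** *Suppose that the family has private information at most $I$. Suppose also that, for an $s$-stable rule, a fixed vector $\mathbf u_0$ and all $\theta$,*

$$\mathbb E_\theta\,\mathbf X\mathbf a=\mathbf u_0+\kappa\theta,\qquad\mathbb E_\theta\|\mathbf X\mathbf a-\mathbf u_0-\kappa\theta\|^2\le V,$$

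*where $\mathbf X\mathbf a$ is the update of one device. Then*

$$\mathcal R+\frac Vm\ge c\,\min\Big\{\kappa^2D,\ \frac{\kappa^2D^2}{mI}\Big\}.$$

*Proof:* See Appendix D. ∎

### B. Hard Instances

The main construction hides two things. A few labels determine the signs of many weights. Those weights fall on blocks of identical features, and each block is small enough that its direction is also protected. A message is informative only if it reveals a sign together with its direction, and the two losses of information multiply.

*Block family.* Fix an amplitude $A\in(0,1]$ and positive integers $D\le d$, $G$, $J$, $g$, $L$ with

$$n_0:=GJg\le n,\qquad L\le\min\{g,h\},\qquad\text{and either } g\le h\text{ or }D=1.$$

Divide the first $n_0$ positions into $G$ groups, each made of $J$ blocks of $g$ records. Choose one label as a codeword for each vector in $\{\pm1\}^J$. Let $\chi$ map each codeword to its vector and every other label to the all-ones vector.

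The rule reads the first $L$ labels $y^1,\dots,y^L$ of each group. It gives every record in the group's $j$-th block the weight $\frac AL\sum_{l\le L}\chi_j(y^l)$. Positions beyond $n_0$ get weight zero. Replacing a record changes at most $Jg$ weights, each by at most $2A/L$. The rule is therefore $s_0$-stable, where

$$s_0:=2A\sqrt{Jg}/L.$$

Under $P_\theta$, each of the $GJ$ blocks independently draws a location $k_j$, uniform on $[D]$, and then a sign $\xi_j$ with mean $\theta_{k_j}$. All features in the block equal the basis vector $\mathbf e_{k_j}$. The first $L$ labels of each group equal the codeword of that group's signs. All other labels are constant, and unused features are zero. The update is $Ag\sum_j\xi_j\mathbf e_{k_j}$, so we may take

$$\mathbf u_0=\mathbf 0,\qquad\kappa=An_0/D,\qquad V=A^2gn_0.$$

*Mean family.* Here $D=d$, all weights equal $1$, and the labels are constant. The first $n'$ features have independent coordinates $\xi_{il}/\sqrt d$, where $\xi_{il}$ is a sign with mean $\theta_l$. The other features are zero. We may take $\mathbf u_0=\mathbf 0$, $\kappa=n'/\sqrt d$ and $V=n'$.

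**Lemma 6** (Private information). *Both families have private information at most $256I_0$, where $I_0=G^2JL^2\epsilon^2/D$ for the block family and $I_0=n'^2\epsilon^2$ for the mean family.*

*Proof:* Fix $\theta$ and the mechanism. A sign $\xi$ with mean $\vartheta\in[-\frac12,\frac12]$ has score $\xi/(1+\xi\vartheta)$. This score is centered, is bounded by $2$, and has variance at most $4/3$.

In both families $\|\mathbf S\|\le B:=2n\sqrt d$. Choose a version $\mathbf Z(Y)$ of $\mathbb E[\mathbf S\mid Y]$ whose norm is everywhere at most $B$, and put

$$H:=\mathbb E\|\mathbf Z(Y)\|^2=\mathbb E\langle\mathbf Z(Y),\mathbf S\rangle.$$

We may assume $H\ge I_0$, and hence $H\ge1/(n^2d)$. By (5),

$$\zeta:=B^2\delta'\le12n^3d\,\delta\le\frac1{4n^3d^2}\le\frac H{4nd}. \tag{6}$$

Consider the block family. Its score is $\mathbf S=\sum_j\psi_j\mathbf e_{k_j}$, where $\psi_j=\xi_j/(1+\xi_j\theta_{k_j})$.

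*Step 1: locations.* We claim that every block satisfies

$$\mathbb E\,Z_{k_j}(Y)^2\le10H/D. \tag{7}$$

This is immediate if $D=1$, so let $g\le h$. Condition on all signs and all other locations. The conditional probability that $k_j=l$ is proportional to $1+\xi_j\theta_l\in[\frac12,\frac32]$, and is thus at most $3/D$.

Draw a new location for block $j$ from this conditional law, and let $Y''$ be the output on the resulting dataset. The labels are unchanged, so at most $g$ records change. Moreover, $Y''$ has the same law as $Y$ and is conditionally independent of the original $k_j$. Applying (4) conditionally on both datasets gives

$$\mathbb E\,Z_{k_j}(Y)^2\le3\,\mathbb E\,Z_{k_j}(Y'')^2+\zeta\le9H/D+\zeta.$$

With (6), this proves (7).

*Step 2: signs.* Fix a group $\Gamma$ and define $F(y)=\sum_{j\in\Gamma}\psi_jZ_{k_j}(y)$, so that $|F|\le B^2$. Keeping all locations fixed, redraw the signs of $\Gamma$ independently. Let $Y'$ be the output on the resulting dataset, which differs from the original in at most $L$ records. The function $F$ still uses the original signs.

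Given the locations and $Y'$, the original scores $\psi_j$, $j\in\Gamma$, are independent and centered. Also, $Y'$ and $Y$ have the same joint law with the locations. Therefore $\mathbb EF(Y')=0$ and, by (7),

$$\mathbb EF(Y')^2\le\frac43\sum_{j\in\Gamma}\mathbb E\,Z_{k_j}(Y)^2\le\frac{40JH}{3D}.$$

Apply (3) conditionally on both datasets, and sum over the $G\le n$ groups. By the Cauchy–Schwarz inequality and (6),

$$H\le2GL\epsilon\sqrt{\frac{40JH}{3D}}+2G\zeta\le2\sqrt{\frac{40}3I_0H}+\frac H2.$$

Hence $H\le256I_0$.

For the mean family, redraw record $i$ and use $F(y)=\sum_l\psi_{il}Z_l(y)$, where $\psi_{il}$ is the score of $\xi_{il}$. Then $|F|\le B^2$, $\mathbb EF(Y')=0$ and $\mathbb EF(Y')^2\le4H/3$. Summing (3) over $i\le n'$ gives $H\le2n'\epsilon\sqrt{4H/3}+H/2$, which implies the claim. ∎

By Lemmas 5 and 6, every block family with $s/2\le s_0\le s$ satisfies

$$\mathcal R+\frac{A^2gn_0}m\ \ge\ c\,\min\Big\{\frac{A^2n_0^2}D,\ \frac{gDs^2}{m\epsilon^2}\Big\}. \tag{8}$$

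Blocks of size $g\approx1/\epsilon$ supply the third power of $1/\epsilon$.

### C. Lower Bound for Interactive Protocols

*Proof of the lower bound in Theorem 2:* It suffices to show that $\mathcal R\ge c\min\{n^2,T_i\}$ for each $i$.

*The term $T_1$.* Use the mean family with $n'=\min\{n,\lceil\sqrt d/\epsilon\rceil\}$, and put $T=\min\{n^2,T_1\}$. Lemmas 5 and 6 give $\mathcal R+n'/m\ge cT$.

Changing one feature from $\mathbf e_1$ to $-\mathbf e_1$ in Lemma 4 gives $1/m\le4\mathcal R$. Also $n'^2/m\le4T$. Hence $n'/m\le4\sqrt{T\mathcal R}$, and so $\mathcal R+4\sqrt{T\mathcal R}\ge cT$. This implies $\mathcal R\ge cT$ with a smaller constant.

*The term $T_2$.* Use the block family with $D=G=J=1$, $g=n$ and

$$L=\min\{h,\lceil2\sqrt n/s\rceil\},\qquad A=\min\{1,\ sh/(2\sqrt n)\}.$$

If $2\sqrt n/s\le h$, then $A=1$ and $2\sqrt n/s\le L\le4\sqrt n/s$. Otherwise $L=h$ and $s_0=s$. In both cases $s/2\le s_0\le s$.

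The two datasets of this family differ in $L$ records and have updates $\pm An\mathbf e_1$. Lemma 4 gives

$$4\mathcal R\ge\frac{A^2n^2}m=\frac1m\min\Big\{n^2,\frac{ns^2h^2}4\Big\}. \tag{9}$$

The left side of (8) is therefore at most $5\mathcal R$. The right side is $c\min\{A^2n^2,T_2\}$, which is at least a constant times $\min\{n^2,T_2\}$.

*The term $T_3$.* If $s^2<8\epsilon$, then $T_3\le8T_1$ and we are done. Otherwise $s^2h\ge4$. Use the block family with

$$A=1,\quad g=h,\quad L=\Big\lceil\frac{2\sqrt h}s\Big\rceil,\quad J=\max\Big\{1,\Big\lfloor\frac{s^2}{4h}\Big\rfloor\Big\},\quad G=\Big\lfloor\frac n{Jh}\Big\rfloor. \tag{10}$$

Since $s^2h\ge4$, we have $L\le h$. Since $h\le n$ and $s^2\le4n$, we have $Jh\le n$, so $G\ge1$ and $n_0\ge n/2$. If $s\le2\sqrt h$ then $J=1$, and otherwise $L=1$. In both cases $s/2\le s_0\le s$.

Next, $hn\le\min\{n^2,ns^2h^2/4\}$. By (9), the left side of (8) is again at most $5\mathcal R$. With $\phi:=s/(\sqrt m\,\epsilon^{3/2})$, we obtain

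$$\mathcal R\ge c\min\{n^2/D,\ \phi^2D\}\qquad\text{for every }D\le d.$$

Choose $D=\min\{d,\lceil n/\phi\rceil\}$. Then

$$\phi^2D\ge\min\{d\phi^2,n\phi\}=T_3,\qquad \frac{n^2}D\ge\frac12\min\{n^2,n\phi\}\ge\frac12\min\{n^2,T_3\}.$$

This completes the proof. ∎

### D. Lower Bound for Upload-and-Average Protocols

The server of [1] combines the uploads linearly. For plain averaging, the same construction gives a stronger bound in the intermediate regime.

**Theorem 5.** *Assume (5), $s^2\ge8\epsilon$ and $ds^2\ge Cn\epsilon^2$ for a large enough constant $C$. There is an $s$-stable rule with the following property. If all devices independently apply the same $(\epsilon,\delta)$-DP mechanism and the server averages the outputs, then the worst-case error is at least*

$$c\min\Big\{\frac n\epsilon,\ \frac{ds^2}{m\epsilon^3}\Big\}.$$

*Proof:* Take the family (10) with $D=d$ and $\theta=0$, and give every device the same random dataset $\mathcal A$. Its update is $\mathbf f=h\mathbf S$, and $V:=\mathbb E\|\mathbf f\|^2=hn_0$ lies in $[n/(4\epsilon),n/\epsilon]$.

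Let $\mathbf Y$ be one upload, which we may assume has a finite second moment, and let $\bar{\mathbf Y}=\mathbb E[\mathbf Y\mid\mathcal A]$. The expected error of the average is

$$\mathbb E\|\bar{\mathbf Y}-\mathbf f\|^2+\frac1m\mathbb E\|\mathbf Y-\bar{\mathbf Y}\|^2.$$

We are done if the first term is at least $V/4$. Otherwise, the Cauchy–Schwarz inequality and Lemma 6 give

$$\frac V2\le\mathbb E\langle\mathbf Y,\mathbf f\rangle=h\,\mathbb E\langle\mathbf Y,\mathbb E[\mathbf S\mid\mathbf Y]\rangle\le16h\sqrt{I_0\,\mathbb E\|\mathbf Y\|^2}.$$

Thus $\mathbb E\|\mathbf Y\|^2\ge n_0^2/(1024I_0)\ge c\,ds^2/\epsilon^3$. On the other hand, $\mathbb E\|\bar{\mathbf Y}\|^2\le9V/4\le9n/(4\epsilon)$, which is at most half of that bound when $C$ is large. Subtracting bounds the variance term as required. ∎

## VIII. Evaluation of the Bounds

### A. Effect of the Number of Devices

Take $s=1$ and $d=n\ge\epsilon^{-2}$. The rate then has three regimes.

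| Number of devices | Order of $\Psi$ |
|---|---|
| $m\le\epsilon^{-1}$ | $n/(m\epsilon^2)$ |
| $\epsilon^{-1}\le m\le\epsilon^{-3}$ | $n/(\sqrt m\,\epsilon^{3/2})$ |
| $m\ge\epsilon^{-3}$ | $n/(m\epsilon^3)$ |

Now let $m=n=d=\lceil\epsilon^{-2}\rceil$ and $\delta=(2nd)^{-6}$, with $\epsilon$ small. Algorithm 1 has error $O(n\epsilon^{-1/2}\log^2(1/\epsilon))$, whereas every protocol covered by Theorem 5 has worst-case error at least $cn/\epsilon$.

### B. Effect of Bias and Trust

**Corollary 1** (Unbiased uploads). *Assume (5). Suppose that every $s$-stable rule admits an unbiased $(\epsilon,\delta)$-DP release of one device's update with mean squared error at most $W$ on all datasets. Then*

$$W\ge c\Big(\frac{d+ns^2}{\epsilon^2}+\frac{ds^2}{\epsilon^3}\Big).$$

*The release (1), with our calibration, attains this bound within $O(\ell^2)$.*

*Proof:* Averaging gives $\mathcal R\le W/m$, so $W\ge cm\Psi$ for all $m$. Let $m\to\infty$. Theorems 3 and 4 give the last claim. ∎

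**Corollary 2** (Trusted server). *If the server sees all records and only its output must be $(\epsilon,\delta)$-DP, then error $C\ell^2(d+mns^2)/(m^2\epsilon^2)$ is attainable for all $s$-stable rules.*

*Proof:* For one device, $T_3\le T_1$ if $s^2\le\epsilon$, and $T_3\le T_2$ otherwise. Apply the upper bound of Theorem 2 to one device holding all $mn$ records, whose stacked rule is $s$-stable. Then divide the estimate by $m$. ∎

### C. Comparison with Earlier Calibrations

The table lists the error incurred beyond $T_1+T_2$. It omits logarithms and assumes full participation without subsampling.

| Method | Additional squared error |
|---|---|
| Gaussian mechanism on $\mathbf X_t\mathbf a_t$ | $dns^2/(m\epsilon^2)$ |
| Release (1) with sensitivity $2\lVert\mathbf a_t+\mathbf b_t\rVert_2$ [1, Corollary 3] | at least $dns^2/(m\epsilon^4)$ |
| The same composition with $2\lVert\mathbf a_t+\mathbf b_t\rVert_\infty$ | $ds^2/(m\epsilon^4)$ |
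| Release (1) with Lemma 3 | $ds^2/(m\epsilon^3)$ |
| Algorithm 1 | $T_3$ |

The solver-quality assumption of [1] does not by itself remove the lower bound. Take the absolute loss, labels and codewords in $[\frac12,1]$, zero initial variables and sufficiently strong regularization. The local subproblem of [1] becomes

$$\mathcal G(\mathbf a)=-\langle\mathbf y,\mathbf a\rangle+c_0\|\mathbf X_t\mathbf a\|^2\quad\text{on }[-1,1]^n,\qquad 0\le c_0\le\frac1{4n}.$$

Every $\mathbf a\in[\frac12,1]^n$ has $\mathcal G(\mathbf a)\le-\|\mathbf a\|_1/4\le-n/8$, while $\mathcal G(\mathbf 0)=0$ and $\min\mathcal G\ge-n$. Its quality parameter in [1, Definition 1] is thus at most $7/8$.

Replacing each hard rule by $(3\cdot\mathbf 1+\mathbf a)/4$ puts its values in this range. The mean family is unchanged. In the block family, the replacement adds an offset $\mathbf u_0$ and divides $\kappa$, and the distance used in (9), by $4$. The variance bounds used in Section VII-C remain valid, so the lower bound of Theorem 2 holds with a smaller constant.

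## IX. Related Work

The release (1) is due to Hu et al. [1], who build on [2], [3]. Damaskinos et al. [8] observe that coupled dual updates increase sensitivity, and they avoid the problem by decoupling the coordinates. We keep the solver fixed and ask what its update costs to release.

Blocki et al. [9] showed that Gaussian combinations of records can be private. Sheffet [10] and Lev et al. [11] analyze such sketches with additive noise. The Rényi bound of [11] already has the quadratic dependence on $\rho$ seen in Lemma 3, which extends that calculation to a data-dependent mean. Brown et al. [12] use noise shaped by the empirical covariance for mean estimation. Our second stage combines the projection idea of Nikolov, Talwar and Zhang [13] with local responses to a public signal, as in Hsu et al. [14]. Here the set being projected onto is itself private and distributed.

The term $T_1$ is the familiar cost of private federated averaging; see [15] for related bounds. Lemma 4 is a conditional-independence argument of the kind used by Chan, Shi and Song [16]. Lemma 5 is a form of the van Trees inequality [17], which has been applied to local and federated privacy in [18]–[20]. The resampling in Step 2 of Lemma 6 comes from tracing and score attacks [21], [22]. The cost of unbiased private mean estimation is studied in [23], [24].

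These lower bounds do not address weights that depend on other records. We are not aware of an earlier bound containing $T_3$. The new ingredients are the block family, the multiplication of its two information losses, and the matching protocol.

## X. Conclusion

Under (5), we have determined the minimax error of aggregating $s$-stable weighted sums at an untrusted server, up to $O(\log^2(1/\delta))$. The two-noise release of Hu et al. can be improved from order $\epsilon^{-4}$ to $\epsilon^{-3}$. For the worst stable rule and sufficiently many devices, no protocol improves on it by more than that logarithmic factor. The exact dependence on $\delta$ remains open, as does the best error of one-round protocols with nonlinear decoding.

## Appendix A: Proof of Lemma 2

We have $\mathbf r^k=\boldsymbol\Delta^k+\mathbf z^k-\mathbf X\mathbf b-\mathbf p$. Clipping is the projection onto a convex set containing $\mathbf a$, so

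$$\|\boldsymbol\beta^{k+1}-\mathbf a\|^2\le\|\boldsymbol\beta^k-\mathbf a\|^2-2\eta\langle\mathbf r^k,\boldsymbol\Delta^k\rangle+\eta^2\|\mathbf X^T\mathbf r^k\|^2. \tag{11}$$

The noise $\mathbf z^k$ is centered and independent of $(\boldsymbol\Delta^k,\mathbf b,\mathbf p)$. Since $\|\mathbf X\|_F^2\le N$, we have $\mathbb E\|\mathbf X\mathbf b\|^2\le N\sigma_1^2$. Since $\|\boldsymbol\beta^k-\mathbf a\|_\infty\le2$, we have $\mathbb E|\langle\mathbf p,\boldsymbol\Delta^k\rangle|\le2\,\mathbb E\|\mathbf X^T\mathbf p\|_1\le2N\nu$. Therefore

$$2\,\mathbb E\langle\mathbf r^k,\boldsymbol\Delta^k\rangle\ge\mathbb E\|\boldsymbol\Delta^k\|^2-N\sigma_1^2-4N\nu.$$

Using $m\tau^2\le\nu^2$, we also get

$$\mathbb E\|\mathbf X^T\mathbf r^k\|^2\le3N\,\mathbb E\|\boldsymbol\Delta^k\|^2+3N^2\sigma_1^2+3N\nu^2+NK\nu^2.$$

Sum (11) over $k$, take expectations, use $\|\mathbf a\|^2\le N$, and divide by $\eta K=1/\nu$. As $3\eta N\le1/2$, this gives

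$$E-N\sigma_1^2-4N\nu\le N\nu+\frac E2+\frac{N\sigma_1^2}2+3N\nu+N\nu.$$

Rearranging proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Drop the device index and let primes denote the neighboring dataset. The upload has law $\mathcal N(\mathbf X\mathbf a,\Sigma)$ with $\Sigma=\sigma_1^2\mathbf X\mathbf X^T+\sigma_2^2\mathbf I$. If the feature $\mathbf x$ is replaced by $\mathbf x'$, then $\Sigma'-\Sigma=\sigma_1^2(\mathbf x'\mathbf x'^T-\mathbf x\mathbf x^T)$. At most two of the $\lambda_i$ in (2) are nonzero, and $|\lambda_i|\le\rho$. Since $\alpha\rho\le1/2$, we have $\Sigma_\alpha\succeq\Sigma/2$.

Write

$$\mathbf X\mathbf a-\mathbf X'\mathbf a'=\mathbf X(\mathbf a-\mathbf a')+(\mathbf X-\mathbf X')\mathbf a'.$$

The last vector has norm at most $2$. The operator norms of $\Sigma^{-1/2}\mathbf X$ and $\Sigma^{-1/2}$ are at most $1/\sigma_1$ and $1/\sigma_2$. The first term of (2) is therefore at most $\gamma\alpha(s/\sigma_1+2/\sigma_2)^2$.

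The function $f(\lambda)=\alpha\log(1+\lambda)-\log(1+\alpha\lambda)$ vanishes at $0$. For $|\lambda|\le\rho$,

$$|f'(\lambda)|=\frac{\alpha\gamma|\lambda|}{(1+\lambda)(1+\alpha\lambda)}\le4\alpha\gamma|\lambda|.$$

Hence $f(\lambda_i)\le2\alpha\gamma\rho^2$, and the second term of (2) is at most $2\alpha\gamma\rho^2$. ∎

## Appendix C: Proof of Lemma 4

We use a standard property of protocols: independent datasets remain independent given $\Pi$. Indeed, the devices' (dataset, coins) pairs are independent at the start. Given the preceding transcript, each message depends on only one pair, so conditioning on it preserves the product form.

Let independent fair bits $\iota_t$ select which of the two datasets each device holds. The error of any estimate is at least the expected posterior variance of $\mathbf u$, which by conditional independence equals

$$\frac{\|\mathbf f-\mathbf f'\|^2}{m^2}\sum_t\mathbb E\operatorname{Var}(\iota_t\mid\Pi).$$

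Put $q=\Pr(\iota_t=1\mid\Pi)$, and let $\mathbb E_0,\mathbb E_1$ denote expectation given the value of $\iota_t$. By (4), $\mathbb E_0q^2\ge(\mathbb E_1q^2-\delta')/3$. Thus

$$\mathbb E\operatorname{Var}(\iota_t\mid\Pi)=\frac{\mathbb E_1(1-q)^2+\mathbb E_0q^2}2\ge\frac{\mathbb E_1[(1-q)^2+q^2]-\delta'}6\ge\frac1{16}.$$

Summing over $t$ proves the lemma. ∎

## Appendix D: Proof of Lemma 5

Fix a private protocol with finite worst-case error $R$. Draw $\theta$ from the density $\omega(\theta)=\prod_{l\le D}2\cos^2(\pi\theta_l)$. This density vanishes on the boundary of the cube and satisfies $\mathbb E\|\nabla\log\omega\|^2=4\pi^2D$. Given $\theta$, draw the datasets independently from $P_\theta$. Let $\mathbf S_t$ be their scores, and put $\mathbf Z_t=\mathbb E[\mathbf S_t\mid\Pi,\theta]$.

For fixed $\theta$, the transcript is an $(\epsilon,\delta)$-DP output of $\mathcal A_t$, with the other datasets serving as coins. Hence $\mathbb E\|\mathbf Z_t\|^2\le I$. For $t\ne t'$, the conditional independence shown in Appendix C gives

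$$\mathbb E\langle\mathbf Z_t,\mathbf Z_{t'}\rangle=\mathbb E\langle\mathbf S_t,\mathbf S_{t'}\rangle=0.$$

Also $\mathbb E[\mathbf Z_t\mid\theta]=\mathbf 0$.

The law of $\hat{\mathbf u}$ given the datasets does not depend on $\theta$. Integrating by parts in $\theta$, for each of the finitely many tuples of datasets, yields

$$\mathbb E\Big\langle\hat{\mathbf u}-\mathbf u_0-\kappa\theta,\ \nabla\log\omega+\sum_t\mathbf S_t\Big\rangle=\kappa D.$$

The first argument is a function of $(\Pi,\theta)$, so each $\mathbf S_t$ may be replaced by $\mathbf Z_t$. The Cauchy–Schwarz inequality then gives

$$\frac{\kappa^2D^2}{mI+4\pi^2D}\le\mathbb E\|\hat{\mathbf u}-\mathbf u_0-\kappa\theta\|^2\le2R+\frac{2V}m.$$

The infimum of $R$ over private protocols is at most $\mathcal R$, which proves the lemma. ∎
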